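\documentclass[conference,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Hi}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lik}{\mathcal{L}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{A Cube-Root Law for the Shannon Capacity of Signal Transduction Through a Monotone Second-Messenger Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cell learns the state of its receptors through the second messengers they produce. Thomas and Eckford showed that if every binding event is observed, then $n$ independent two-state receptors have $n$ times the capacity of one, and feedback does not help. In this paper the messengers are the output. They are produced at a rate, at most $M$, that is a nondecreasing function of the number of bound receptors. The cell may choose this dose--response curve freely, and may adapt it at mean speed at most $A$ by any causal rule that does not act on the receptors. For fixed binding kinetics, and all $n$ and $M$ above a constant, we show that the best capacity is within constant factors of
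$\min\{n,\,M,\,(nM(1+A))^{1/3}\}$.
A ramp whose threshold follows integral feedback attains this order. When $M=n$, the best fixed curve gives order $n^{2/3}$, while either fast adaptation or feedback to the transmitter gives order $n$. As $n\to\infty$, the Thomas--Eckford formula is recovered with its exact constant if $M/n$ and $M(1+A)/n^2$ both diverge, and the capacity is $o(n)$ if either tends to zero.
\end{abstract}

\section{Introduction}

A receptor is useful only to the extent that the interior of the cell can tell what it is doing. Ligands bind and unbind at random, bound receptors stimulate the production of \emph{second messengers}, and it is the messengers that the rest of the cell sees. Two features of this step recur in many pathways. The response is often \emph{ultrasensitive}, or switch-like \cite{GK81}. It also often \emph{adapts}, returning to a set point by means of integral feedback \cite{BL97,Yi00}.

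Thomas and Eckford found the capacity $C_1$ of a single two-state receptor, such as the cAMP receptor of \emph{Dictyostelium} \cite{TE16a}. They then showed that, in the continuous-time limit, $n$ independent receptors have capacity $nC_1$, with or without feedback \cite{TE16b}. Their receiver records every change in the number of bound receptors. For a cell with tens of thousands of receptors, this leaves open how much of $nC_1$ an intracellular readout can deliver, and what kind of readout is needed.

Several lines of work bear on the question. Multi-state receptors were treated in \cite{ET18}, and a linear noise approximation in \cite{HET19} indicates that high-frequency information is lost when the binding step is hidden. Dose--response curves have been optimized for static inputs \cite{TCB08,ME19}, and information rates of given networks have been computed in a Gaussian approximation \cite{TtW09}. Adaptation has long been interpreted in terms of information \cite{Nem10}, and integral feedback has been proposed for tuning molecular receivers \cite{CK26}. The capacity of the Poisson channel is known \cite{Kab78,Dav80}, and there are bounds under spectral constraints \cite{SL93}. Closest in spirit are Govern and ten Wolde \cite{GtW14}, who showed that receptors, readout molecules and energy each limit the estimation of a constant concentration, and Lestas, Vinnicombe and Paulsson \cite{LVP10}, who used a Poisson capacity bound to limit the noise suppression of arbitrary controllers. We know of no earlier result that determines the order of the capacity per unit time, optimized over dose--response curves and adaptation mechanisms.

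In this paper, messengers are produced at a rate of at most $M$, given by an arbitrary nondecreasing function of the number of bound receptors. The cell may move this curve at mean speed at most $A$, by any causal rule that leaves the receptor kinetics unchanged. Our main result (Proposition~\ref{prop:main}) is that for two-state receptors with fixed rate constants, and all $n$ and $M$ above a constant, the best capacity satisfies
\begin{equation}\label{eq:law}
C(n,M,A)\;\asymp\; R(n,M,A):=\min\Big\{n,\;M,\;\big(nM(1+A)\big)^{1/3}\Big\}.
\end{equation}
Here $\asymp$ means equality up to factors that do not depend on $n$, $M$ or $A$. The first two terms are the limits of the two stages taken separately. The third is a joint limit, and for $A\le n$ it is an upper bound for independent receptors with any finite-state kinetics of bounded rates (Proposition~\ref{prop:converse}). We also locate the threshold, $M\gg n$ and $M(1+A)\gg n^2$, above which the capacity is asymptotic to $nC_1$ (Proposition~\ref{prop:exact}). Finally, in contrast to \cite{TE16b}, feedback to the transmitter can multiply the capacity by a factor of order at least $n^{1/3}$ (Proposition~\ref{prop:feedback}). The proofs use the exact jump process, with no Gaussian approximation.

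The cube root has a simple explanation. In a time $1/(1+A)$, the number of bound receptors wanders unpredictably by about $w=\sqrt{n/(1+A)}$. A curve that rises over a much narrower range is saturated most of the time. A ligand pulse of duration $\delta$ moves the count by about $n\delta$, and through a curve of slope $1/w$ it is seen with signal-to-noise ratio $Mn^2\delta^3/w^2$. This ratio equals one when $1/\delta=(nM(1+A))^{1/3}$. The main task is to show that no other curve, adaptation rule or code does better.

\section{System model}

\subsection{Receptors}

We use the mass-action kinetics of \cite{TE16b} in continuous time, with the unbinding rate as the unit of rate. The input is the binding rate $\alpha(t)\in[\alpha_\Lo,\alpha_\Hi]$, which is proportional to the ligand concentration; here $0\le\alpha_\Lo<\alpha_\Hi$. Our codes use only the two extreme values. The number $N(t)$ of bound receptors increases by one at rate $(n-N)\alpha(t)$ and decreases by one at rate $N$. The initial states are arbitrary but independent of the message. We write $\Lambda=1+\alpha_\Hi$, which bounds the transition rate of one receptor.

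Logarithms are natural. With $\bar\alpha=p\alpha_\Hi+(1-p)\alpha_\Lo$, the single-receptor capacity is
\begin{equation}\label{eq:C1}
C_1=\max_{0\le p\le1}\frac{\Psi(p)}{1+\bar\alpha},\qquad
\Psi(p)=p\,\alpha_\Hi\log\alpha_\Hi+(1-p)\,\alpha_\Lo\log\alpha_\Lo-\bar\alpha\log\bar\alpha .
\end{equation}

\subsection{Second messengers and adaptation}

A \emph{curve} is a nondecreasing function $f:\{0,\dots,n\}\to[0,1]$. A \emph{readout} selects a curve $f_t$ at each time $t$, right-continuous in $t$ with left limits. The number $Y(t)$ of messengers produced by time $t$ is a counting process with intensity
\begin{equation}
\lambda(t)=M f_{t-}(N(t-)).
\end{equation}
The curve $f_t$ may depend in any way on the history of every receptor, the history of $Y$, and private randomness. The readout has no direct access to the input, and it does not alter the receptor rates.

We measure adaptation by the distance that the curve travels:
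\begin{equation}
\Gamma(T)=\sup_{0=t_0<\dots<t_k=T}\;\sum_{i=1}^k\max_j\Big|\sqrt{f_{t_i}(j)}-\sqrt{f_{t_{i-1}}(j)}\Big| .
\end{equation}
The readout has \emph{speed at most $A$} if $\E\,\Gamma(T)\le AT$. The square root is the natural scale for Poisson noise; if there is a fixed basal production rate, it changes the speed only by a constant factor. A fixed curve has $A=0$. A mechanism that replaces the curve by an arbitrary new one, on average $A$ times per unit time, has speed at most $A$. Gradual motion is allowed as well.

Channel definition: a uniformly distributed message $W$ selects an input on $[0,T]$, and the decoder sees only $Y$ on $[0,T]$. The capacity $C(n,M,A)$ is the supremum of the rates, in nats per unit time, at which some codes and readouts of speed at most $A$ give vanishing average error probability as $T\to\infty$. There is no feedback to the transmitter unless we say so. \emph{With feedback}, $\alpha(t)$ may also depend on $Y$ before time $t$.

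Formally, let $\F_t$ be generated by $W$, the private randomness, and the histories of the receptors and of $Y$ up to time $t$. The transitions and the messengers are point processes with no common jumps and with the stated $\F_t$-intensities \cite{Bre81}. Without feedback, the receptors therefore continue, given $\F_t$, as independent Markov chains.

The letter $c$ denotes positive constants that depend only on $\alpha_\Lo$ and $\alpha_\Hi$ and may change from line to line.

\section{Results}

\subsection{Each stage alone bounds the capacity}

By Fano's inequality, an achievable rate is at most $\limsup_T I(W;Y)/T$. For an intensity $q$, write
\[
\lik(q)=\exp\Big(\int_0^T\log q\,dY+\int_0^T(1-q)\,dt\Big).
\]
Take a countable family of deterministic intensities $q$, each bounded and bounded away from zero, and weights $\mu_q$ with $\sum_q\mu_q\le1$. For any member $q^*$ of the family, even one chosen in hindsight,
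\begin{equation}\label{eq:dual}
I(W;Y)\le \E\log\frac{\lik(\lambda)}{\lik(q^*)}+\E\log\frac1{\mu_{q^*}} .
\end{equation}
To see this, let $P_0$ be the unit-rate Poisson law. The usual duality bound gives
\[
I(W;Y)\le D(P_{Y|W}\|P_0\mid P_W)-\E\log\sum_q\mu_q\lik(q).
\]
The divergence equals $\E\int(\hat\lambda\log\hat\lambda-\hat\lambda+1)\,dt$, where $\hat\lambda$ is the conditional mean of $\lambda$ given $W$ and the past of $Y$. By Jensen's inequality it is at most $\E\log\lik(\lambda)$. Keeping one term of the sum gives \eqref{eq:dual}.

The next lemma restates the converses of \cite{TE16b} and \cite{Kab78,Dav80} in our setting.

\begin{lemma}\label{lem:stages}
For every readout, with or without feedback, no rate above $\min\{nC_1,\,M/e\}$ is achievable.
\end{lemma}

\begin{IEEEproof}
Apply \eqref{eq:dual} to the single intensity $q=M/e$. Since $\lambda\log(\lambda/q)-\lambda+q\le M/e$ for $\lambda\in[0,M]$, we get $I(W;Y)\le MT/e$.

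For the other bound, reveal the receptor paths and the private randomness to the decoder. Given the observed past, only the binding intensities depend on $W$. Let $\hat\alpha$ be the conditional mean of $\alpha$ given that past. The likelihood formula for point processes \cite{Bre81} gives
\[
I(W;Y)\le\E\int_0^T(n-N)(\alpha\log\alpha-\hat\alpha\log\hat\alpha)\,dt\le C_1\,\E\int_0^T(n-N)(1+\hat\alpha)\,dt,
\]
where the second step uses the convexity of $x\log x$ and \eqref{eq:C1}. Now $\E\int(n-N)\hat\alpha\,dt$ is the expected number of bindings. It exceeds the expected number of unbindings, $\E\int N\,dt$, by at most $n$. Hence $I(W;Y)\le nC_1(T+1)$.
\end{IEEEproof}

\subsection{A production rate of small variation carries little information}

We use the following covering theorem \cite[Thm.~2.7.5]{VW96}. There is an absolute constant $K_0$ such that, for every $\eta>0$ and every probability measure on the line, the nondecreasing functions with values in $[0,1]$ are covered by at most $e^{K_0/\eta}$ brackets $\{g: l\le g\le u\}$ with $\|u-l\|_2\le\eta$. The passage from coverings to information bounds follows the method of \cite{BC91,YB99}. We must allow the intensity to depend on the past of $Y$.

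\begin{lemma}\label{lem:poisson}
Let $V>0$. Suppose that $\lambda(t)=Mg(t)^2$ with $0\le g\le1$, and that the total variation $\mathcal V$ of $g$ on $[0,T]$ satisfies $\E\mathcal V\le VT+O(1)$. Then, with or without feedback,
\[
\limsup_{T\to\infty} I(W;Y)/T\le c_0\,(MV^2)^{1/3},
\]
where $c_0$ is an absolute constant.
\end{lemma}

\begin{IEEEproof}
If $V>M$, use the bound $M/e$. Otherwise put $\epsilon=(V/M)^{1/3}\le1$. Norms are taken in $L^2([0,T],dt/T)$.

For each integer $k\ge1$, cover the nondecreasing functions $[0,T]\to[0,k]$ by at most $e^{2K_0k/\epsilon}$ brackets of size $\epsilon/2$, with endpoints taking values in $[0,k]$. For each ordered pair of brackets $[l_1,u_1]$ and $[l_2,u_2]$, set
\[
u=\epsilon+\max\{u_1-l_2,0\},\qquad q=Mu^2,\qquad \mu_q=2^{-k}e^{-4K_0k/\epsilon}.
\]
These weights sum to at most one. Define $\chi_q=\int_0^T(\lambda-q)^2/q\,dt$.

The realized $g$ is a difference of two nondecreasing functions with values in $[0,k]$, where $k=\lceil\mathcal V\rceil+1$. So for this $k$ some $u$ satisfies $u\ge g$ and $\|u-g\|_2\le2\epsilon$. Let $q^*$ be the corresponding intensity. Then
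\[
\chi_{q^*}=M\int_0^T\frac{(u-g)^2(u+g)^2}{u^2}\,dt\le16MT\epsilon^2 .
\]

For each fixed $q$, the variable
\[
Z_q=\frac{\lik(\lambda)}{\lik(q)}\,e^{-\chi_q}
=\exp\Big(\int_0^T\log\frac\lambda q\,dY-\int_0^T\lambda\Big(\frac\lambda q-1\Big)dt\Big)
\]
is the terminal value of a nonnegative exponential local martingale, so $\E Z_q\le1$. By Jensen's inequality,
$\E\log(\mu_{q^*}Z_{q^*})\le\log\sum_q\mu_q\E Z_q\le0$. Substituting in \eqref{eq:dual},
\[
I(W;Y)\le\E\chi_{q^*}+2\,\E\log\frac1{\mu_{q^*}}
\le16MT\epsilon^2+2(\E\mathcal V+2)\Big(\log2+\frac{4K_0}{\epsilon}\Big).
\]
The choice of $\epsilon$ gives the result.
\end{IEEEproof}

As a first example, take a fixed Hill curve $f(j)=j^h/(j^h+j_0^h)$ with $h\ge1$, or the linear curve $f(j)=j/n$ with $h=1$. In both cases $f(j-1)\ge(1-1/j)^hf(j)$, so $\sqrt{f(j)}-\sqrt{f(j-1)}\le h/j$. Unbinding from state $j$ occurs at rate $j$, and the upward variation exceeds the downward variation by at most one. Thus Lemma~\ref{lem:poisson} applies with $V=2h$, and even with feedback every achievable rate is at most
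\begin{equation}\label{eq:hill}
c_0\,(4Mh^2)^{1/3}.
\end{equation}
This bound grows without limit as the curve steepens. We show next that receptor noise stops the growth.

\subsection{Receptor noise limits the variation of every monotone readout}

In this subsection there is no feedback, and the receptors may be general. They are independent finite-state Markov chains, not necessarily identical, whose rates depend in any way on the current input. We assume only that the total rate out of each state is at most a constant $\Lambda$. Each state is either \emph{active} or \emph{inactive}, and $N$ counts the active receptors.

\begin{lemma}\label{lem:cross}
Fix the input, the receptor states at a time $r$, and $s\le1/(4\Lambda)$. Let $G_j$ be the expected number of jumps of $N$ between $j$ and $j+1$, in either direction, during $(r,r+s]$. Put $G_{-1}=G_n=0$. Then
\[
\sum_{j=0}^n|G_j-G_{j-1}|\le10\sqrt{n\Lambda s}.
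\]
\end{lemma}

\begin{IEEEproof}
Let $J_i(t)$ count the switches of receptor $i$ between active and inactive in $(r,t]$. Put $\Phi_i=\E J_i\le\Lambda s\le1/4$ and $\Phi=\sum_i\Phi_i$. Let $N^{(i)}$ count the active receptors other than $i$. By independence,
\begin{equation}\label{eq:G}
G_j=\sum_i\int_r^{r+s}\Pr\{N^{(i)}(t)=j\}\,d\Phi_i(t).
\end{equation}

After any switch, the expected number of further switches is at most $\Lambda s$. Hence $\E J_i(J_i-1)\le2\Lambda s\,\Phi_i\le\Phi_i/2$. For every integer $J\ge0$ we have $J-J(J-1)\le\mathbf 1\{J\text{ odd}\}\le J$. So the probability that receptor $i$ has a different activity at $t$ than at $r$ lies in $[\Phi_i/2,\,1/4]$. The variance $v$ of $N^{(i)}(t)$ therefore satisfies $v\ge\frac38(\Phi-\frac14)$, and $1+v\ge\frac38\Phi$.

The variable $N^{(i)}(t)$ is a sum of independent Bernoulli variables. Its characteristic function has modulus at most $\exp(-2vx^2/\pi^2)$ for $|x|\le\pi$, so Fourier inversion gives the classical estimate
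\[
\max_j\Pr\{N^{(i)}(t)=j\}\le\min\{1,v^{-1/2}\}\le\sqrt{\frac2{1+v}}\le\frac4{\sqrt{3\Phi(t)}} .
\]
Its law is log-concave, hence unimodal, so its total variation as a function of $j$ is twice its maximum. By \eqref{eq:G},
\[
\sum_j|G_j-G_{j-1}|\le\int_r^{r+s}\frac{8\,d\Phi}{\sqrt{3\Phi}}=\frac{16}{\sqrt3}\sqrt{\Phi(r+s)}\le10\sqrt{n\Lambda s}.
\]
\end{IEEEproof}

Now consider any readout of speed at most $A$. Write $g_t=\sqrt{f_t}$ and $\Delta g_t(j)=g_t(j+1)-g_t(j)$. The total variation $\mathcal V$ of $g_t(N(t))$ is at most $\Gamma(T)$ plus a contribution from each jump of $N$. A jump between $j$ and $j+1$ at time $t$ contributes $|\Delta g_{t-}(j)|$. Because the curve is monotone, this equals $\Delta g_{t-}(j)$, which is \emph{linear} in $g$. We can therefore account for each movement of the curve separately.

Divide $[0,T]$ into $\lceil T/s\rceil$ blocks of length at most $s=1/(4\Lambda+A)$. In a block $(r,r']$, let $Q_j(\tau)$ count the jumps between $j$ and $j+1$ during $(\tau,r']$. Since $g_{t-}=g_r+\int_{(r,t)}dg_\tau$, the jumps in the block contribute exactly
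\begin{equation}\label{eq:block}
\sum_j\Big(Q_j(r)\,\Delta g_r(j)+\int_{(r,r']}Q_j(\tau)\,d\Delta g_\tau(j)\Big).
\end{equation}

Let $G_j(\tau)=\E[Q_j(\tau)\mid\F_\tau]$. By the strong Markov property, this is the quantity of Lemma~\ref{lem:cross} started from the states at time $\tau$, also when $\tau$ is a stopping time. It is at most $n\Lambda s$. The integrators in \eqref{eq:block} are adapted and have integrable variation. By the optional projection theorem \cite[VI.57]{DM82}, replacing $Q_j$ by $G_j$ does not change the expectation. After summation by parts, the expectation of \eqref{eq:block} is
\[
\E\sum_j\Big(\big(G_{j-1}(r)-G_j(r)\big)g_r(j)+\int_{(r,r']}\big(G_{j-1}(\tau)-G_j(\tau)\big)\,dg_\tau(j)\Big).
\]
We have $|g_r(j)|\le1$ and $|dg_\tau(j)|\le d\Gamma(\tau)$. By Lemma~\ref{lem:cross}, the last expression is at most
$10\sqrt{n\Lambda s}\,\big(1+\E[\Gamma(r')-\Gamma(r)]\big)$. Adding the blocks,
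\begin{equation}\label{eq:variation}
\E\mathcal V\le AT+10\sqrt{n\Lambda s}\,\big(\lceil T/s\rceil+AT\big).
\end{equation}
This leads to the general converse.

\begin{prop}\label{prop:converse}
For any $n$ independent finite-state receptors with total exit rates at most $\Lambda$, and any readout of speed at most $A$, every rate achievable without feedback is at most
\[
c_0\,M^{1/3}\Big(A+20\sqrt{n\Lambda(4\Lambda+A)}\Big)^{2/3}.
\]
\end{prop}

\begin{IEEEproof}
Since $A\le1/s$, inequality \eqref{eq:variation} gives $\E\mathcal V\le\big(A+20\sqrt{n\Lambda/s}\big)T+O(1)$. Passing to left limits does not increase variation, so Lemma~\ref{lem:poisson} applies.
\end{IEEEproof}

\subsection{Integral feedback keeps a steep curve in range}\label{sec:track}

We return to two-state receptors. Fix a mean input $\bar\alpha\in(\alpha_\Lo,\alpha_\Hi)$, and put
\[
\nu=\frac n{1+\bar\alpha},\qquad \bar N=n-\nu,\qquad \xi=N-\bar N .
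\]
The receptor dynamics can be written exactly as
\begin{equation}\label{eq:xi}
d\xi=\big[-(1+\alpha)\xi+\nu(\alpha-\bar\alpha)\big]dt+dB,
\end{equation}
where $B$ is a martingale with variance rate at most $n\Lambda$. Likewise $D=Y-\int\lambda\,dt$ is a martingale with variance rate at most $M$.

For $w>0$, let $\sigma(x)=\max\{-w,\min\{x,w\}\}$. We use the readout
\begin{equation}\label{eq:ramp}
f_t(j)=\frac12+\frac{\sigma\big(j-\bar N-\theta(t)\big)}{4w},\qquad
\theta(t)=\frac{4\kappa w}{M}\Big(Y(t)-\frac{Mt}2\Big),
\end{equation}
where either $\kappa=0$ or $\kappa\ge1$. Put $\kappa_*=\max\{\kappa,1\}$. Each messenger raises the threshold by a fixed amount, and the threshold falls at a constant rate. This is integral feedback in the sense of \cite{Yi00}.

Since $\frac14\le f_t\le\frac34$, a change $d\theta$ moves $\sqrt{f_t}$ by at most $|d\theta|/(4w)$. The expected variation of $\theta$ is at most $5\kappa wT$. So for every input the readout has speed at most $5\kappa/4$, and it is admissible when $\kappa\le A/2$.

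Call a deterministic input \emph{$b$-balanced} if $U(t)=\nu\int_0^t(\alpha-\bar\alpha)\,dt'$ satisfies $|U|\le b$ at all times. Put $\zeta=\xi-U$ and $z=\zeta-\theta$. The argument of $\sigma$ in \eqref{eq:ramp}, at $j=N$, is then $z+U$, a tracking error plus the signal. We have
\begin{equation}\label{eq:z}
d\zeta=-(1+\alpha)(\zeta+U)\,dt+dB,\qquad
dz=d\zeta-\kappa\,\sigma(z+U)\,dt-\frac{4\kappa w}M\,dD .
\end{equation}

Divide time into slots of length $\delta\le1$, and let $\omega$ be the oscillation (supremum minus infimum) of $z$ in a slot. We write $\avg{\cdot}$ for an average over $[0,T]$ or over its slots. We write $o_T(1)$ for a quantity that tends to zero in probability as $T\to\infty$, with the other parameters fixed, uniformly over the inputs considered and the initial states. A martingale of variance $O(T)$, divided by $T$, is $o_T(1)$. In particular, in an average over slots of terms with bounded second moments, each term may be replaced by its conditional mean at the start of its slot, at a cost $o_T(1)$.

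\begin{lemma}\label{lem:track}
For $b$-balanced inputs and the readout \eqref{eq:ramp},
\begin{align}
\avg{\zeta^2}&\le c\,(n+b^2)+o_T(1),\label{eq:a}\\
\avg{\sigma(z)^2}&\le c\,\big(n/\kappa_*+b^2+\kappa w^2/M\big)+o_T(1),\label{eq:b}\\
\avg{\omega^2}&\le c\,\big(n\delta+b^2\delta^2+\kappa^2w^2\delta^2+\kappa^2w^2\delta/M\big)+o_T(1).\label{eq:c}
\end{align}
\end{lemma}

\begin{IEEEproof}
The process $\zeta^2$ is bounded, and its drift is at most
\[
-2(1+\alpha)\zeta(\zeta+U)+n\Lambda\le-\zeta^2+\Lambda(b^2+n).
\]
Integrating gives \eqref{eq:a}. If $\kappa=0$ then $z=\zeta$, and \eqref{eq:b} follows.

For $\kappa\ge1$, let $F(x)=\int_0^x\sigma\ge0$. Then $|F'|\le w$ and $F(x+y)\le F(x)+\sigma(x)y+y^2/2$. By \eqref{eq:z}, the drift of $F(z)$ is at most
\[
\Lambda|\sigma(z)|(|\zeta|+b)-\kappa\,\sigma(z)\sigma(z+U)+\frac{n\Lambda}2+\frac{8\kappa^2w^2}M .
\]
The first term is at most $\kappa\sigma(z)^2/4+\Lambda^2(|\zeta|+b)^2/\kappa$. Also $\sigma(z)\sigma(z+U)\ge\sigma(z)^2-b|\sigma(z)|\ge\frac34\sigma(z)^2-b^2$. So the drift is at most
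\[
-\frac\kappa2\,\sigma(z)^2+\kappa b^2+\frac{\Lambda^2(|\zeta|+b)^2}\kappa+\frac{n\Lambda}2+\frac{8\kappa^2w^2}M .
\]
The martingale part of $F(z)$ has bounded jumps at bounded rates, $F(z(0))$ is bounded, and $F(z(T))\ge0$. Integrating, dividing by $\kappa T/2$, and using \eqref{eq:a} gives \eqref{eq:b}.

Finally, \eqref{eq:z} gives
\[
\omega\le\Lambda\int_{\rm slot}(|\zeta|+b)\,dt+\kappa w\delta+2B^*+\frac{8\kappa w}MD^*,
\]
where $B^*$ and $D^*$ are the largest absolute increments of $B$ and $D$ from the start of the slot. By Doob's inequality their conditional second moments are at most $4n\Lambda\delta$ and $4M\delta$, and their fourth moments are bounded. Squaring, averaging, and using the Cauchy--Schwarz inequality with \eqref{eq:a} gives \eqref{eq:c}.
\end{IEEEproof}

Call a slot \emph{linear} if $|z+U|\le w$ throughout it. Suppose that $b\le w/4$. A slot that is not linear then has either $\omega>w/4$, or $|z|>w/2$ throughout. By Markov's inequality,
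\begin{equation}\label{eq:nonlinear}
\text{fraction of slots that are not linear}\;\le\;\frac{16\avg{\omega^2}+4\avg{\sigma(z)^2}}{w^2}.
\end{equation}

\subsection{Capacity obeys a cube-root law}\label{sec:law}

Take $\bar\alpha=(\alpha_\Hi+\alpha_\Lo)/2$ and $a=(\alpha_\Hi-\alpha_\Lo)/2$. In each slot we send one symbol $X=\pm1$. For $X=+1$ the input is high in the first half of the slot and low in the second, and for $X=-1$ the order is reversed. Then $U$ is a triangular pulse of height $Xb$, where
\begin{equation}\label{eq:bdef}
b=a\nu\delta/2\asymp n\delta .
\end{equation}
Every sequence of symbols gives a $b$-balanced input.

Let $\psi=1$ on the middle half of the slot and $\psi=-1$ on the outer quarters. The decoder estimates $X$ by the sign of $\int\psi\,dY$. We have $\int\psi\,dt=0$, $\int\psi U\,dt=Xb\delta/4$, and $|\int\psi z\,dt|\le\omega\delta$. In a linear slot with $\omega\le b/8$, therefore,
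\[
X\int\psi\,dY=\frac{MX}{4w}\int\psi\,(z+U)\,dt+X\int\psi\,dD\;\ge\;\frac{Mb\delta}{32w}-\Big|\int\psi\,dD\Big| .
\]
Such a slot is decoded correctly unless $|\int\psi\,dD|\ge Mb\delta/(32w)$. By Chebyshev's inequality, the conditional probability of this last event, given the past at the start of the slot, is at most
\begin{equation}\label{eq:shot}
\frac{1024\,w^2}{M\delta\,b^2}.
\end{equation}

The Gilbert--Varshamov bound gives binary codes of length $k$, minimum distance at least $k/4$, and at least $e^{0.13k}$ words. So if the fraction of wrong symbols is at most $1/10+o_T(1)$, we can send $0.13$ nats per symbol reliably. We may now state the main result.

\begin{prop}\label{prop:main}
For two-state receptors, there are positive constants $c_1$, $c_2$ and $n_0$, depending only on $\alpha_\Lo$ and $\alpha_\Hi$, such that for all $n,M\ge n_0$ and all $A\ge0$,
\[
c_1R(n,M,A)\le C(n,M,A)\le c_2R(n,M,A),
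\]
with $R$ as in \eqref{eq:law}. The upper bound holds for all $n\ge1$ and $M>0$. The lower bound is attained by binary inputs and the readout \eqref{eq:ramp}.
\end{prop}

\begin{IEEEproof}
Put $m=\min\{n,M\}$. If $A\le n$, the upper bound follows from Lemma~\ref{lem:stages} and Proposition~\ref{prop:converse}. If $A>n$ then $R=m$, and Lemma~\ref{lem:stages} suffices.

For the lower bound, let $K\ge4$ be a constant to be chosen, and let $n_0\ge K^9$. The constants $c$ below do not depend on $K$. Take $\kappa=0$ if $A<2$, and $\kappa=\min\{A/2,\,m/K^9\}\ge1$ otherwise. Set
\[
R_*=\min\{m,(nM\kappa_*)^{1/3}\},\qquad \delta=K^3/R_*,\qquad w=K\big(\sqrt{n/\kappa_*}+b\big).
\]
Either $\kappa_*\ge(1+A)/3$ or $\kappa_*=m/K^9$, and in both cases $R_*\ge R/K^3$. Since $\kappa_*\le m/K^9$, we also have $R_*\ge(m^2\kappa_*)^{1/3}\ge K^6\kappa_*$. Hence
\[
\delta\le\kappa_*\delta\le K^{-3},\qquad m\delta\ge K^3,\qquad nM\kappa_*\delta^3\ge K^9 .
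\]

By \eqref{eq:bdef}, $w^2/b^2\le cK^2\big(1+1/(n\kappa_*\delta^2)\big)$. It follows that
\[
\frac{w^2}{M\delta b^2}\le cK^2\Big(\frac1{M\delta}+\frac1{nM\kappa_*\delta^3}\Big)\le\frac cK,\qquad
\frac{\kappa^2w^2\delta^2}{b^2}\le cK^2\Big(\kappa^2\delta^2+\frac\kappa n\Big)\le\frac cK .
\]
Lemma~\ref{lem:track} now shows that $\avg{\omega^2}/b^2$ and $\avg{\sigma(z)^2}/w^2$ are each at most $c/K+o_T(1)$.

A symbol can be wrong only if its slot is not linear, or $\omega>b/8$, or the event bounded in \eqref{eq:shot} occurs. By \eqref{eq:nonlinear}, Markov's inequality and \eqref{eq:shot}, the fraction of wrong symbols is at most $c/K+o_T(1)$. Choose $K$ so that $c/K\le1/10$. Then $C(n,M,A)\ge0.13/\delta\ge0.13\,R/K^6$.
\end{IEEEproof}

In particular, for $\sqrt n\le M\le n^2$ and $n$ large, the best fixed curve has capacity of order $(nM)^{1/3}$. By \eqref{eq:hill}, a Hill curve can reach this order only if its Hill coefficient is at least of order $\sqrt n$.

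\subsection{Recovering $n$ times the single-receptor capacity}

Proposition~\ref{prop:main} shows that linear growth in $n$ requires $M$ of order at least $n$, and $M(1+A)$ of order at least $n^2$. Beyond this threshold the readout \eqref{eq:ramp} resolves individual binding events, and we obtain the exact constant.

\begin{prop}\label{prop:exact}
For two-state receptors, let $n\to\infty$ with $M$ and $A$ depending on $n$. If $M/n\to\infty$ and $M(1+A)/n^2\to\infty$, then $C(n,M,A)/n\to C_1$. If either ratio tends to zero, then $C(n,M,A)/n\to0$.
\end{prop}

\begin{IEEEproof}
The second claim follows from the upper bound in Proposition~\ref{prop:main}, and $C\le nC_1$ by Lemma~\ref{lem:stages}. It remains to approach $nC_1$ when both ratios diverge. Below, $o(\cdot)$ refers to $n\to\infty$.

\emph{Code.} Fix $\epsilon\in(0,1)$ and a rational $p=k/\ell\in(0,1)$, and take $\bar\alpha$ as in \eqref{eq:C1}. Let $\delta=\epsilon/n$, and divide each slot into $\ell$ equal \emph{chips}. In each slot of each codeword, independently choose $k$ chips uniformly at random to be high, and make the others low. Every codeword is $b$-balanced with $b=\Lambda$.

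\emph{Readout.} Let $K\le n$ tend to infinity so slowly that
\[
K^4\Big(\frac nM+\frac{n^2}{M(1+A)}\Big)\to0 .
\]
Use \eqref{eq:ramp} with $\kappa=0$ if $A<2$, with $\kappa=\min\{A/2,\,n/K\}$ otherwise, and with $w=K\sqrt{n/\kappa_*}$. Then $w\to\infty$, while $\kappa/M$, $\kappa\delta$ and $n/(\kappa_*w^2)$ tend to zero. By Lemma~\ref{lem:track} and \eqref{eq:nonlinear}, the fraction of slots that are not linear is at most $o(1)+o_T(1)$.

\emph{Estimating the count.} The decoder can compute $\theta$ from $Y$. Let $J$ be a window of length $\rho=\delta/K$ at the beginning or the end of a chip. The decoder estimates $N$ on $J$ by rounding
\[
\bar N+\frac1\rho\int_J\theta\,dt+4w\Big(\frac1{M\rho}\int_JdY-\frac12\Big).
\]
If the slot is linear and no receptor changes state in $J$, this expression equals $N+\frac{4w}{M\rho}\int_JdD$. The conditional probability of a transition in $J$ is at most $n\Lambda\rho\to0$. The conditional probability that the noise term reaches $1/2$ in modulus is at most
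\[
\frac{64w^2}{M\rho}=\frac{64K^3n^2}{\epsilon M\kappa_*}\to0,
\]
because $\kappa_*\ge\min\{(1+A)/3,\,n/K\}$. So in all but a fraction $o(1)+o_T(1)$ of the slots, the decoder finds the increment of $N$ over every chip exactly.

\emph{Decoding.} Let $\iota(x)=\log\frac{x+\epsilon}{\bar\alpha+\epsilon}$, so that $|\iota|\le\log(\Lambda/\epsilon)$. If the estimated increments in a slot are $+1$ on one chip and zero on the others, a candidate codeword scores $\iota(x)$, where $x$ is its input on that chip. Otherwise it scores zero. For a codeword independent of $Y$, the exponential of the total score has mean one. Its score thus exceeds $rT$ with probability at most $e^{-rT}$.

For the transmitted codeword, compare the score with the sum $S$ of $\iota(\alpha(t))$ over all binding times $t$. By \eqref{eq:a},
\[
S/T=\avg{(\nu-\xi)\,\alpha\,\iota(\alpha)}+o_T(1)\ge\nu\Psi_\epsilon(p)-o(n)-o_T(1),
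\]
where $\Psi_\epsilon(p)=p\alpha_\Hi\iota(\alpha_\Hi)+(1-p)\alpha_\Lo\iota(\alpha_\Lo)$. Estimation errors change the score per unit time by at most $o(n)+o_T(1)$. With exact increments, the score differs from $S$ only in slots with $Q\ge2$ transitions, and there by at most $2Q(Q-1)\log(\Lambda/\epsilon)$. The conditional mean of $Q(Q-1)$ is at most $\Lambda^2\epsilon^2$. So the transmitted codeword scores at least
\[
\nu\Psi_\epsilon(p)-cn\epsilon\log(\Lambda/\epsilon)-o(n)-o_T(1)
\]
per unit time. Threshold decoding and the union bound give
\[
\liminf_{n\to\infty}\frac{C(n,M,A)}n\ge\frac{\Psi_\epsilon(p)}{1+\bar\alpha}-c\,\epsilon\log(\Lambda/\epsilon).
\]
Let $\epsilon\to0$, so that $\Psi_\epsilon(p)\to\Psi(p)$, and take the supremum over $p$.
\end{IEEEproof}

\subsection{Feedback to the transmitter increases capacity}

Lemma~\ref{lem:cross} depends on the transmitter's inability to react to receptor noise. With feedback, the transmitter can itself hold the count on the steep part of a fixed curve.

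Let $m=\min\{n,M\}\ge K^6$, where $K\ge13$ is a constant to be chosen. Take $\bar\alpha$, $a$ and $b$ as in Section~\ref{sec:law}, with
\[
\delta=K^4/m\le K^{-2},\qquad w=Kb,\qquad \kappa=0 .
\]
A \emph{frame} consists of two slots. The first carries a symbol as before. Throughout the second, the input is low if the first slot produced more than $M\delta/2$ messengers, and high otherwise. Write $v=-1$ and $v=+1$ for these two cases, so that $\nu\int(\alpha-\bar\alpha)\,dt=2bv$ over the frame.

Let $\xi_0$ and $\xi_1$ be the values of $\xi$ at the two ends of a frame, and condition on the past at its start. By \eqref{eq:xi}, the drift of $\xi^2$ is at most $2\nu(\alpha-\bar\alpha)\xi+n\Lambda$. Within the frame $\E|\xi-\xi_0|\le2n\Lambda\delta\le cb$. Since $n\delta\ge1$, it follows that
\[
\E[\xi_1^2-\xi_0^2]\le4b\,\xi_0\,\E v+cb^2 .
\]

Suppose that $\xi_0\ge b+10n\Lambda\delta$. With probability at least $9/10$, the first slot has at most $10n\Lambda\delta$ transitions. In that case $\xi\ge b$ throughout the slot, and the production rate is at least $M(\frac12+\frac1{4K})$. The increment of $D$ over the slot reaches $M\delta/(4K)$ in modulus with probability at most $16K^2/(M\delta)\le1/10$. Thus $\Pr\{v=-1\}\ge4/5$ and $\E v\le-3/5$. The case $\xi_0\le-b-10n\Lambda\delta$ is symmetric, and in the remaining case $|\xi_0|\le cb$. In all cases,
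\begin{equation}\label{eq:fbdrift}
\E[\xi_1^2-\xi_0^2]\le-2b|\xi_0|+cb^2,
\end{equation}
with $c$ independent of $K$. This gives our last result.

\begin{prop}\label{prop:feedback}
For two-state receptors, there are positive constants $c_3$ and $n_1$, depending only on $\alpha_\Lo$ and $\alpha_\Hi$, such that for all $n,M\ge n_1$ some fixed curve has feedback capacity at least $c_3\min\{n,M\}$. When $M=n$, the feedback capacity of this channel is at least $c\,n^{1/3}$ times its capacity without feedback.
\end{prop}

\begin{IEEEproof}
Since $\xi$ is bounded, summing \eqref{eq:fbdrift} over frames gives $\avg{|\xi_0|}\le cb+o_T(1)$. So $|\xi_0|\le w/2$ in all but a fraction $c/K+o_T(1)$ of the frames.

In such a frame, measure $U$ from the start of the frame and put $z=\xi-U$. By \eqref{eq:xi} and Doob's inequality, the oscillation of $z$ in the first slot has conditional mean
\[
\E\,\omega\le\Lambda\delta\,(w/2+n\Lambda\delta)+4\sqrt{n\Lambda\delta}\le cb/K .
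\]
Hence $\omega\le b/8$ except with probability $c/K$, and then the slot is linear. The bound \eqref{eq:shot} is at most $1024/K^2$. The fraction of wrong symbols is therefore at most $c/K+o_T(1)$, and for large $K$ the rate $0.13/(2\delta)=0.065\,m/K^4$ is achievable.

Without feedback and with $M=n$, the same curve has capacity at most $C(n,n,0)\le c_2n^{2/3}$.
\end{IEEEproof}

By Lemma~\ref{lem:stages}, the order $\min\{n,M\}$ cannot be improved.

\section{Discussion}

Table~\ref{tab:summary} collects the results for $M=n$, where the peak messenger flux is comparable to the receptor turnover. Each stage alone then has capacity of order $n$, and feedback helps neither stage alone \cite{TE16b,Kab78,Dav80}. Yet no fixed monotone coupling of the two carries more than order $n^{2/3}$. Ultrasensitivity is needed to reach that order, and beyond it receptor noise makes further steepness useless. Adaptation removes the obstacle by following that noise. It is thus valuable even though the mean ligand concentration in our codes never changes, and simple integral feedback is within a constant factor of the best rule of the same speed.

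\begin{table}[h]
\centering
\caption{Capacity of $n$ two-state receptors as $n\to\infty$, with $M=n$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Receiver & Capacity & Source\\
\midrule
Every binding event observed & $nC_1$ & \cite{TE16b}\\
Fixed linear curve, or Hill curve of bounded coefficient & $O(n^{1/3})$ & Eq.~\eqref{eq:hill}\\
Best fixed monotone curve & $\Theta(n^{2/3})$ & Proposition~\ref{prop:main}\\
Best monotone readout of speed $A\le n$ & $\Theta\big(n^{2/3}(1+A)^{1/3}\big)$ & Proposition~\ref{prop:main}\\
Best fixed monotone curve, with feedback & $\Theta(n)$ & Proposition~\ref{prop:feedback}\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds persist under any further restriction on the input and any further processing of the messengers. The lower bounds are for two-state receptors. They assume that the concentration can be switched at a rate comparable to the information rate (faster, in Proposition~\ref{prop:exact}), and that the decoder shares a clock with the transmitter. We have not optimized the constants, so \eqref{eq:law} is a scaling law and not a numerical prediction for a particular cell. The converse uses both the monotonicity of the curve and the independence of the receptors. Readouts that act back on the receptors, cascades with several stages, and the exact constant in the cube-root regime remain open.

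\end{document}
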